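\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\step}[2]{\medskip\noindent{\bf Step #1:} {\it #2}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}

\begin{document}

\title{Bursts of any length and chaos bifurcating from a center\\ in resonate-and-fire neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
During the theta rhythm, neurons fire near the crests of their membrane potential although the firing threshold varies. Makarenkov, Bezaire and Hasselmo modeled this by a stable cycle with one spike per oscillation, which bifurcates from an orbit of a linear center that grazes the threshold. We analyze this bifurcation for any smooth planar center with a quadratic tangency, under a small perturbation and a small additive reset. For every $n$ we find conditions for a stable cycle with $n$ spikes per oscillation that are necessary and sufficient except at boundary values of the parameters. The case $n=1$ sharpens and corrects the earlier theorem. In explicit parameter windows, when the reset lowers both variables, the cycle attracts a fixed subthreshold neighborhood of the grazing orbit. In the resonate-and-fire model it attracts any prescribed bounded set of subthreshold states other than the equilibrium. The spike count and the locking to the crest survive threshold changes of order one, provided that they are slow and respect the window. When the oscillations grow too weakly, in a sense given by an explicit bound, the spiking is chaotic.
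\end{abstract}

\section{Introduction}

Intracellular recordings from the hippocampus and the entorhinal cortex show theta oscillations of the membrane potential, with spikes concentrated near the crests \citep{Harvey2009,Domnisoru2013}. One crest may carry several spikes, and the voltage at which they start changes over time. A model of this behavior should explain what selects the number of spikes, and why their timing tolerates a moving threshold.

\citet{MBH} proposed a mechanism based on the resonate-and-fire neuron of \citet{Izhikevich2001}. Their subthreshold system is an $O(\eps)$ perturbation of a linear center, one orbit of which touches the threshold. Their Theorem~1 states sufficient conditions for this orbit to generate a locally stable cycle with one spike per period. Their simulations also show repeated spikes, apparent chaos and robustness to threshold noise, and they propose extending the theorem to any prescribed number of spikes.

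Planar neurons with resets are usually studied through a one-dimensional return map \citep{Touboul2009}. \citet{Chartrand2019} use such a map for the stability of cycles of a damped resonate-and-fire neuron. Spike adding has been analyzed in slow-fast models \citep{Rubin2017,Desroches2021}, chaos in a spiking circuit with a piecewise constant vector field \citep{Matsuoka2006}, and dynamic thresholds in a forced leaky integrator \citep{Bartlomiejczyk2026}. In nonsmooth bifurcation theory, square-root maps at grazing go back to \citet{Nordmark1991}, and \citet{Akhmet2016} study the stability and perturbation of grazing cycles of impulsive systems. \citet{Lu2026} counts the cycles born at a neutral grazing orbit of a continuous piecewise smooth flow, which has no resets. For a center with a small reset, the theorem of \citet{MBH} is the closest result known to us.

Here we allow a nonlinear center and prove four results, all for sufficiently small $\eps$. Theorem~\ref{main} decides the existence, uniqueness and stability of the cycle with $n$ spikes per oscillation, for every $n$ and all parameters except boundary values. This gives the proposed extension. It also shows that the earlier conditions for $n=1$ are too restrictive in some cases and insufficient in others (Remark~\ref{compare}). Theorem~\ref{global} gives explicit windows in which the basin of the cycle does not shrink with $\eps$. Theorem~\ref{chaos} gives an explicit open set of parameters on which the spiking is chaotic, that is, robust chaos in the sense of \citet{Banerjee1998}. Theorem~\ref{moving} proves locking for slowly moving thresholds that respect the windows of Theorem~\ref{global}.

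The model and the scaling of the reset are those of \citet{MBH}. We use coordinates in which the orbits near the tangency are exact parabolas, a version of the classical normal form of \citet{Vishik1972}. We then follow each burst backward from its last spike. This removes the square-root singularity and turns the periodicity condition into a monotone scalar equation.

\section{Methods}

We consider the system
\begin{gather}
\dot v=f(v,h,\eps),\qquad \dot h=g(v,h,\eps),\label{ode}\\
v\to v+\eps\bar v,\quad h\to h+\sqrt\eps\,\bar h\qquad\text{when $v$ reaches $v_{th}$ from below},\label{reset}
\end{gather}
where $f,g$ are $C^\infty$, $\bar h\ne0$ and $\eps>0$ is small. Each application of (\ref{reset}) is a {\it spike}, and a tangential contact from below counts as a spike. We assume the following.
\begin{itemize}
\item[(H)] For $\eps=0$, system (\ref{ode}) has a cycle $\Gamma$ of period $T_0$, and all orbits near $\Gamma$ are closed. The cycle lies in $v\le v_{th}$ and meets $v=v_{th}$ at a single point $q$, where $f_h(q,0)>0>g(q,0)$.
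\end{itemize}
Up to the change $h\to-h$, the last inequalities just say that the tangency is quadratic.

Let $V(t,z,\eps)$ be the $v$-component of the solution of (\ref{ode}) that starts at $z$. The results depend on three constants,
\begin{equation}\label{constants}
A=-\bar v,\qquad c=-\bar h\sqrt{\frac{f_h(q,0)}{2|g(q,0)|}},\qquad D=V_\eps(T_0,q,0).
\end{equation}
Here $A$ and $c$ measure the two components of the reset, and $\eps D$ is, to first order, the growth of the crest in one oscillation without spikes. The resonate-and-fire model of \citet{MBH} is
\begin{equation}\label{rf}
f=\eps m_1v+k_1h+\eps mv^2,\qquad g=k_2v+\eps m_2h,\qquad k_1>0>k_2,\quad v_{th}>0.
\end{equation}
It satisfies (H). With $\omega=\sqrt{-k_1k_2}$, their Lemma~2 (or formula (\ref{polar}) below) gives
\begin{equation}\label{rfconst}
T_0=\frac{2\pi}{\omega},\qquad c=-\bar h\sqrt{\frac{k_1}{2|k_2|v_{th}}},\qquad D=\frac{\pi(m_1+m_2)}{\omega}\,v_{th}.
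\end{equation}

\subsection{Nearly grazing limit cycles with any number of spikes}

A {\it turn} is one revolution along $\Gamma$, and a {\it burst} is a nonempty set of all the spikes fired in one turn. An {\it $n$-spike cycle} is a periodic solution that makes one turn and fires $n\ge1$ times per period. Stability is orbital, that is, it refers to the Poincar\'e map.

For $A>0$, $c>0$ and $w\ge0$ define
\begin{gather}
s_1(w)=w,\qquad s_{j+1}(w)=c+\sqrt{s_j(w)^2+A},\qquad e_n=s_n(0)^2,\label{sdef}\\
D_n(w)=s_n(w)^2-(w-c)^2+A,\qquad \rho_n(w)=\prod_{j=1}^n\Big(1-\frac{c}{s_j(w)}\Big)\quad(w>0).\label{Ddef}
\end{gather}
Thus $e_1=0$ and $e_{n+1}=(c+\sqrt{e_n+A})^2$. By Lemma~\ref{algebra} below, $D_n$ is increasing and the equation $\rho_n(w)=-1$ has a single root $w_n$. Put $d_n=D_n(w_n)$. For $n=1$ we have
$$
D_1(w)=2cw+A-c^2,\qquad \rho_1(w)=1-c/w,\qquad d_1=A,
$$
and we use these three formulas, with $e_1=0$, also when $A\le0$.

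\begin{theorem}\label{main}
Assume (H). There is a neighborhood $U$ of $\Gamma$ such that the following holds for all sufficiently small $\eps>0$.
\begin{itemize}
\item[(i)] Let $\bar h<0$, $\bar v<0$ and $n\ge1$. If
\begin{equation}\label{exist}
e_n+A-c^2<D<e_{n+1},
\end{equation}
then $U$ contains exactly one $n$-spike cycle. If $D$ lies outside the closure of this interval, then $U$ contains none. The cycle is asymptotically stable if $D>d_n$ and unstable if $D<d_n$. As $\eps\to0$, it tends to $\Gamma$, its period tends to $T_0$, and its multiplier tends to $\rho_n(w)$, where $D_n(w)=D$.
\item[(ii)] Let $\bar h<0$ and $\bar v\ge0$. Then $U$ contains no $n$-spike cycle with $n\ge2$, and the conclusions of (i) hold for $n=1$ with $e_2=+\infty$.
\item[(iii)] Let $\bar h>0$. Then every $n$-spike cycle in $U$ is unstable. If $D>A$, then $U$ contains no $1$-spike cycle.
\end{itemize}
\end{theorem}

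The proof uses two lemmas, which are proved in the Appendix.

\begin{lemma}\label{normal}
Assume (H). Near $(q,0)$ there is a smooth function $X(v,h,\eps)$, of the same sign as $\dot v$, such that $(v,X)$ are coordinates and the solutions of (\ref{ode}) satisfy
$$
\dot X\le-\alpha<0,\qquad Y:=v+X^2=\mathrm{const}.
$$
Fix a small $\delta_0>0$. Call the set $|X|\le\delta_0$, $|Y-v_{th}|\le\delta_0^2/2$ the box, and its sides $X=\delta_0$ and $X=-\delta_0$ the entrance and the exit. For small $\delta>0$ and small $\eps$:
\begin{itemize}
\item[(a)] A solution that leaves the exit with $|Y-v_{th}|\le2\delta$ follows $\Gamma$ to the entrance, staying at least a fixed distance below the threshold. It arrives with $Y$ replaced by $Y+\eps M(Y,\eps)$, where $M$ is smooth and $M(v_{th},0)=D$.
\item[(b)] For $X^2\le2\delta$, the reset takes $(v_{th},X)$ to $\big(v_{th}-\eps A,\ X+\sqrt\eps\,\Phi(X,\sqrt\eps)\big)$, where $\Phi$ is smooth and $\Phi(0,0)=-c$.
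\end{itemize}
\end{lemma}

\begin{lemma}\label{algebra}
Let $A>0$, $c>0$ and $\bar w=c+\sqrt A$.
\begin{itemize}
\item[(a)] $D_n'\ge2c$ on $[0,\infty)$, $D_n(0)=e_n+A-c^2$, and $D_n(\bar w)=s_n(\bar w)^2=e_{n+1}$.
\item[(b)] There is $w_n\in(0,c)$ such that $\rho_n<-1$ on $(0,w_n)$ and $|\rho_n|<1$ on $(w_n,\infty)$.
\item[(c)] $s_ns_n'\ge\sqrt{s_n^2-e_n}$ on $[0,\infty)$.
\end{itemize}
\end{lemma}

\pf{Theorem~\ref{main}}

\step{1}{The rule for consecutive spikes.}
Given $\delta$, choose $U$ so that, for small $\eps$, every point of $U$ either lies in the box with $|Y-v_{th}|<\delta$, or flows below the threshold to the entrance and arrives with such a value of $Y$. In the box put
$$
x=X/\sqrt\eps,\qquad e=(Y-v_{th})/\eps,\qquad\text{so that}\qquad v-v_{th}=\eps(e-x^2).
$$
We call $e$ the {\it level}. Between spikes the level is constant and $x$ decreases. By Lemma~\ref{normal}, a spike at $x=u$ moves $x$ to $r(u)=u+\Phi(\sqrt\eps u,\sqrt\eps)$, and the trip from exit to entrance changes the level $e$ to $R(e)=e+M(v_{th}+\eps e,\eps)$. For $\eps u^2\le2\delta$ and $\eps|e|\le2\delta$,
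\begin{equation}\label{rR}
\begin{aligned}
r(u)&=u-c+O\big(\sqrt\eps(1+|u|)\big),& r'(u)&=1+O(\sqrt\eps),\\
R(e)&=e+D+O\big(\eps(1+|e|)\big),& R'(e)&=1+O(\eps),
\end{aligned}
\end{equation}
with constants that do not grow when $\delta$ is reduced. We take $\delta$ so small that $|r(u)-u+c|\le|c|/2$.

A solution that enters with level $e<0$ crosses the box without firing. If $e\ge0$, it fires at $x=\sqrt e$. After a spike at $x=u$ its level is $r(u)^2-A$. It fires again in the same passage if and only if
\begin{equation}\label{rule}
A>0\quad\text{and}\quad r(u)\ge\sqrt A,\qquad\text{and then it does so at}\quad x=\sqrt{r(u)^2-A}.
\end{equation}
Indeed, for $A>0$ the solution restarts below the threshold and must be rising with a nonnegative level. For $A\le0$ it restarts on or above the threshold and can only cross it downward.

\step{2}{The end of a burst for $A>0$, $c>0$.}
By (\ref{rule}), the values of $x$ at consecutive spikes decrease by at least $c/2$, so every burst is finite. Since $r$ is increasing, just after the last spike we have
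\begin{equation}\label{end}
r(0)\le x<\sqrt A,\qquad -A\le e\le B_\eps:=\max\{0,\,r(0)^2-A\}.
\end{equation}
An $n$-spike cycle therefore enters with level at most $R(B_\eps)$. This bounds $n$ independently of $\eps$. Since also $e_n\to\infty$, only finitely many $n$ need to be considered.

\step{3}{Existence and uniqueness in (i).}
Let the last spike of a burst occur at $x=w$. By (\ref{rule}), the admissible values are $0\le w<r^{-1}(\sqrt A)$, and the spikes, counted backward, occur at
$$
s_1^\eps(w)=w,\qquad s_{j+1}^\eps(w)=r^{-1}\Big(\sqrt{s_j^\eps(w)^2+A}\Big).
$$
Conversely, for admissible $w$, the solution entering with level $s_n^\eps(w)^2$ fires exactly these $n$ spikes. So the $n$-spike cycles correspond to the admissible zeros of
\begin{equation}\label{Psi}
\Psi_\eps(w)=s_n^\eps(w)^2-R\big(r(w)^2-A\big).
\end{equation}
As $A>0$, the square roots are smooth up to $w=0$. By (\ref{rR}), $s_n^\eps\to s_n$ and $\Psi_\eps\to D_n-D$ in $C^1[0,\bar w+1]$, and $r^{-1}(\sqrt A)\to\bar w$. Lemma~\ref{algebra}(a) shows that $\Psi_\eps$ is strictly increasing, that it has one admissible zero under (\ref{exist}), and that it has none if $D$ is outside the closed interval. The zero tends to the root $w\in(0,\bar w)$ of $D_n(w)=D$. The corresponding cycle has bounded levels and $n$ jumps of size $O(\sqrt\eps)$, so it tends to $\Gamma$ and its period tends to $T_0$.

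\step{4}{Stability in (i).}
Let $u_1,\dots,u_n$ be the values of $x$ at the spikes of this cycle. They are positive, so nearby solutions also fire $n$ times. Near the cycle, the Poincar\'e map of the entrance is thus the $n$-th iterate of $e\mapsto r(\sqrt e)^2-A$ followed by $R$. Its derivative is
\begin{equation}\label{mult}
R'\big(r(u_n)^2-A\big)\prod_{j=1}^n\frac{r'(u_j)\,r(u_j)}{u_j},
\end{equation}
which tends to $\rho_n(w)$. Lemma~\ref{algebra}(a),(b) completes the proof of (i).

\step{5}{Proof of (ii).}
By (\ref{rule}), every burst is a single spike. The cycles correspond to the zeros $w\ge0$ of (\ref{Psi}) with $n=1$. For $w\ge2c$ we have $0\le r(w)\le w-c/2$, so
\begin{equation}\label{large}
\Psi_\eps(w)\ge cw/2+A-\sup|M|.
\end{equation}
Hence all zeros lie in an interval independent of $\eps$. On bounded intervals $\Psi_\eps\to D_1-D$ in $C^1$, and we conclude as in Steps 3 and 4.

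\step{6}{Proof of (iii).}
Now $c<0$. For $0<u\le\sqrt{2\delta/\eps}$ we have $r(u)/u\ge1+|c|\sqrt{\eps/(8\delta)}$. If $\delta$ is small, every factor of the product in (\ref{mult}) therefore exceeds $1+\sqrt\eps$, and (\ref{mult}) exceeds $1$. Let a cycle enter with level $e_*\ge0$. By (\ref{rule}), solutions that enter slightly above $e_*$ fire the same number of spikes, all with $u_j>0$. The Poincar\'e map is thus right-continuous at $e_*$ and has slope greater than $1$ to the right of it, so the cycle is unstable. If $D>A$, reduce $\delta$ so that $M>A$. Then $R(r(u)^2-A)>r(u)^2>u^2$ for $u\ge0$, which excludes $1$-spike cycles. \qed

\begin{remark}\label{compare}
Apart from boundary values, a stable $1$-spike cycle exists exactly when
\begin{equation}\label{one}
\bar h<0,\qquad D>A,\qquad\text{and}\qquad D<(c+\sqrt A)^2\ \text{ in the case } A>0.
\end{equation}
Its multiplier tends to $(D-A-c^2)/(D-A+c^2)$, in agreement with \citet{MBH}. Their constants satisfy $b_0/a_0^2=-\bar h^2(D-A)/c^2$, so the hypotheses of their Theorem~1 read
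$$
\bar h<0,\quad A<D<A+3c^2\qquad\text{or}\qquad \bar h>0,\quad D>A+3c^2.
$$
For $\bar h<0$, the range (\ref{one}) is strictly larger if $A>c^2$ or $A\le0$. In two cases their statement needs correction, because Theorem~\ref{main} shows that no $1$-spike cycle exists. The first is $\bar h>0$, where the root found by squaring the fixed point equation is extraneous. The second is $\bar h<0$, $0<A<c^2$, $(c+\sqrt A)^2<D<A+3c^2$, where the candidate orbit fires a second spike.
\end{remark}

\subsection{The basin of attraction}

Put $B=\max\{0,c^2-A\}$, the limit of $B_\eps$. In the next two theorems $U$ may be smaller than before, but it is still independent of $\eps$.

\begin{theorem}\label{global}
Assume (H) and $\bar h<0$, and let $\eps>0$ be sufficiently small.
\begin{itemize}
\item[(i)] Let $\bar v<0$ and
\begin{equation}\label{window}
e_n+A<D<e_{n+1}-B.
\end{equation}
Then every solution that starts in $U\cap\{v<v_{th}\}$ fires. After its first burst it fires exactly $n$ spikes in every turn, and it converges exponentially to the $n$-spike cycle.
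\item[(ii)] For the model (\ref{rf}) and any fixed $N$, the conclusion of (i) holds, under the same conditions, for all initial states with $v<v_{th}$ and $0<|(v,h)|\le N$. The bound on $\eps$ depends on $N$.
\item[(iii)] Let $\bar v\ge0$ and $D>A$. Then every solution that fires at a point of $U$ fires once in every later turn and converges exponentially to the $1$-spike cycle.
\end{itemize}
\end{theorem}

\pf{Theorem~\ref{global}}

\step{1}{The map from burst to burst.}
In (i) we have $D>0$, so we may assume $M\ge D/2$. The level then grows until the solution fires, and the first burst ends in the range (\ref{end}). Let $K=[-c-\nu,\sqrt A+\nu]$. By (\ref{window}), for small fixed $\nu>0$ the values $x^2-A+D$, $x\in K$, form a compact subset of $(e_n,e_{n+1})$. The function $s_n^2$ maps $(0,\bar w)$ onto this interval with positive derivative. Hence, for $x\in K$, the equation
$$
s_n^\eps(w)^2=R(x^2-A)
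$$
has a solution $w=w_\eps(x)$ in a fixed compact subset of $(0,\bar w)$. Moreover $w_\eps\to w_0$ in $C^1(K)$, where $s_n(w_0(x))^2=x^2-A+D$. So a burst that ends at $x\in K$ is followed in the next turn by a burst of exactly $n$ spikes, which ends at $F_\eps(x)=r(w_\eps(x))\in K$.

\step{2}{Contraction.}
By Lemma~\ref{algebra}(c) and (\ref{window}),
$$
|w_0'(x)|=\frac{|x|}{(s_ns_n')(w_0(x))}\le\frac{|x|}{\sqrt{x^2+D-A-e_n}}<1\qquad(x\in K).
$$
Since $K$ is compact, $F_\eps$ is a contraction of $K$ for small $\eps$. This proves (i).

\step{3}{Distant initial states in (\ref{rf}).}
Put $v=a\cos\phi$ and $h=-(\omega/k_1)\,a\sin\phi$. Uniformly for bounded $a>0$,
\begin{equation}\label{polar}
\dot a/a=\eps\,(m_1\cos^2\phi+m_2\sin^2\phi+ma\cos^3\phi),\qquad\dot\phi=\omega+O(\eps).
\end{equation}
A revolution without spikes therefore adds $\eps\pi(m_1+m_2)/\omega+O(\eps^2)$ to $\ln a$, and $m_1+m_2>0$ because $D>0$. Until the solution fires, $a<v_{th}$ whenever $\phi\in2\pi\mathbb Z$. So the solution stays bounded and eventually fires. At that moment $\dot v\ge0$, which gives $h\ge-O(\eps)$.

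Fix $h_*>0$ with $\{v_{th}\}\times[-h_*,h_*]\subset U$. After a spike with $h\ge h_*$ we have $\dot v\ge k_1h_*/2$. The next spike follows within time $O(\eps)$, with $h$ changed by $\sqrt\eps\,\bar h+O(\eps)$. As $\bar h<0$, the first burst reaches $U$. It then ends in the range (\ref{end}), and Steps 1 and 2 give (ii).

\step{4}{Proof of (iii).}
We may assume $M>A$. A spike at $x=u$ is then followed in the next turn by a spike at $G_\eps(u)=\sqrt{R(r(u)^2-A)}$. By (\ref{large}), there is $u_*$, independent of $\eps$, such that $G_\eps(u)^2\le u^2-1$ for $u\ge u_*$. On $[0,u_*]$ the maps $G_\eps$ are uniformly bounded. Hence all orbits enter a fixed compact invariant interval. There $G_\eps$ converges in $C^1$ to $\sqrt{(u-c)^2+D-A}$, which is a contraction. \qed

\begin{remark}
The window (\ref{window}) has length $c^2-B+2c\sqrt{e_n+A}$, which is positive and tends to infinity with $n$. Consecutive windows are separated by gaps of constant length $\max\{A,c^2\}$. The windows therefore have density one on the half-line $D>0$. Their right ends cannot be improved: by Theorem~\ref{main}, just beyond them either the $n$-spike cycle is absent ($B=0$) or an $(n+1)$-spike cycle is present ($B>0$). For $n=1$ the left end cannot be improved either, since $d_1=A$.
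\end{remark}

\subsection{Skipped oscillations and chaos}

If $0<D<A$, one turn does not make up for the voltage lost at a reset, and the neuron may skip turns. By the level of a spike we mean the level just before it.

\begin{theorem}\label{chaos}
Assume (H), $\bar h<0$ and $0<D<A$, and let $\eps>0$ be sufficiently small.
\begin{itemize}
\item[(i)] Let $D<c^2/4$. Then every solution that starts in $U\cap\{v<v_{th}\}$ fires infinitely often, and at most once per turn after its first burst. The levels of these later spikes form an orbit of a map $S$ of $J=[0,R(B_\eps)]$ with finitely many monotone branches. Wherever the derivative exists,
\begin{equation}\label{expand}
|(S^j)'|\ge C\lambda^j\qquad(j\ge1),
\end{equation}
with $C>0$ and $\lambda>1$ independent of $\eps$. The map $S$ has a unique absolutely continuous invariant probability measure, and the orbit of Lebesgue almost every point of $J$ is equidistributed with respect to it. No periodic solution in $U$ is asymptotically stable.
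\item[(ii)] If $A<\ell D<A+2c\sqrt D-c^2$ for an integer $\ell\ge2$, then there is an asymptotically stable periodic solution with one spike in every $\ell$ turns.
\end{itemize}
\end{theorem}

For any $D>c^2/4$, part (ii) applies when $A$ is slightly smaller than $2D$. So the constant $1/4$ in (i) is optimal.

We use the following result of \citet{Rychlik1983}, which extends that of \citet{Lasota1973}. Suppose that a map of a compact interval has finitely many monotone branches, $C^1$ in their interiors, that the modulus of its derivative has infimum greater than $1$, and that the reciprocal of this modulus has bounded variation. Let $\mathcal L$ be its transfer operator. Then for every $\varphi\in L^1$ the Ces\`aro averages of $\mathcal L^j\varphi$ converge in $L^1$ to an invariant function of bounded variation.

\pf{Theorem~\ref{chaos}}

\step{1}{The map $S$.}
We may assume $M\ge D/2$, so every solution in question fires infinitely often. A burst ends with a level $e^+\in[-A,B_\eps]$. The next one starts at level $R^\ell(e^+)$, where $\ell\ge1$ is the least integer that makes this number nonnegative. The integer $\ell$ is bounded independently of $\eps$. The new level lies in $J$, and it is less than $R(0)$ if $\ell\ge2$.

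In case (i), $R(B_\eps)\to D+B<c^2$. Hence, for $e\in J$ and $u=\sqrt e$, the number $r(u)$ is negative and bounded away from $0$. The burst is then a single spike, and
\begin{equation}\label{S}
S(e)=R^\ell\big(r(u)^2-A\big),\qquad S'(e)=-\big(1+O(\sqrt\eps)\big)\,Q(u),\qquad Q(u)=\frac{c-u}{u}.
\end{equation}
As $r(u)^2$ decreases with $u$, the integer $\ell$ is nondecreasing in $e$. So $S$ has finitely many decreasing branches, and its left limit at each interior discontinuity is $0$. On the closure of each branch $1/|S'|$ is a $C^1$ function of $u$, so it has bounded variation.

\step{2}{Expansion.}
The factor $Q(u)$ may be less than $1$, so we group the spikes in pairs. Fix $\gamma>0$ with $\gamma<c/2-\sqrt D$ and $4c\gamma<A-D$, and put $\lambda_0=(c+2\gamma)/(c-2\gamma)$. Call $u$ {\it large} if $u>c/2-\gamma$. If $u$ is not large, then $Q(u)\ge\lambda_0$.

Suppose that $\tilde u=\sqrt{S(u^2)}$ is large. Then $\tilde u^2>R(0)$, so $\ell=1$ and
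$$
(c-u-\tilde u)(c-u+\tilde u)=A-D+O(\sqrt\eps).
$$
The second factor lies in $(0,2c)$, whence $u+\tilde u\le c-2\gamma$. Thus $u$ is not large, and
$$
Q(u)Q(\tilde u)=1+\frac{c\,(c-u-\tilde u)}{u\tilde u}\ge1+\frac{2c\gamma}{(c/2-\gamma)^2}=\lambda_0^2 .
$$
In a finite orbit, pair each large term with its predecessor. These pairs are disjoint. Only the first term can be large and unpaired, and $Q$ is bounded away from $0$ for $u^2\in J$. Together with (\ref{S}), this gives (\ref{expand}) for any fixed $\lambda\in(1,\lambda_0)$.

\step{3}{The invariant measure.}
Rychlik's theorem applies to an iterate $S^N$ with $C\lambda^N>1$. Let $\mathcal L$ be the transfer operator of $S$. Splitting the indices $j$ into residue classes modulo $N$, we see that the Ces\`aro averages of $\mathcal L^j\varphi$ also converge to a function of bounded variation. So an invariant density exists, and every invariant density has bounded variation.

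For uniqueness we follow the idea of \citet{LiYorke1978}. An invariant density is positive almost everywhere on some open interval, and hence on all images of that interval. By (\ref{expand}), these images grow until one of them contains a discontinuity of $S$. By Step~1, the density is then positive almost everywhere on a right neighborhood of $0$. If there were two invariant densities, the positive and negative parts of their difference would be nonzero and invariant. Both would be positive near $0$, which is impossible.

The invariant measure $\mathfrak m$ is therefore unique, and hence ergodic. Let $E$ be the set of points whose orbits are not equidistributed. Then $S^{-1}E=E$, and $\mathfrak m(E)=0$ by Birkhoff's theorem. Averaging the identities $\int_E\mathcal L^j1=|E|$ over $j$ gives $|E|=|J|\,\mathfrak m(E)=0$. An asymptotically stable periodic solution would attract a subinterval of $J$, which would lie in $E$. This proves (i).

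\step{4}{Proof of (ii).}
The number $u=(c^2+\ell D-A)/(2c)$ lies in $(c/2,\sqrt D)$ and satisfies $u^2=(u-c)^2-A+\ell D$. In the limit $\eps=0$ of (\ref{rR}), the level after a spike at $u$ and the levels at the next $\ell-1$ entrances are at most $u^2-D<0$. The level at the $\ell$-th entrance is $u^2$. This periodic orbit has multiplier $1-c/u\in(-1,1)$. All the inequalities are strict, so by the implicit function theorem the orbit persists, and is stable, for small $\eps$. \qed

\subsection{Fluctuations of the spike threshold}

We now replace $v_{th}$ in (\ref{reset}) by a continuous function $\theta(t)$ with values in a compact interval $\Theta$. We assume that (H) holds for every threshold value $\theta\in\Theta$, with a tangency point $q(\theta)$ that depends continuously on $\theta$. For (\ref{rf}), any compact interval in $(0,\infty)$ will do. The quantities $T_0,c,D,B,e_n$ become continuous functions on $\Theta$.

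\begin{theorem}\label{moving}
In this setting let $\bar h<0$ and $\bar v<0$, and fix $n\ge1$, $L>0$ and $\mu>0$. There are $\eta,\delta,C,\eps_0>0$ with the following property. Let $0<\eps<\eps_0$, and suppose that for all $s,t\ge0$
\begin{gather}
|\theta(t)-\theta(s)|\le\eps\,(\eta+L|t-s|),\label{slow}\\
e_n+A+\mu\le D-\frac{\theta(t+T_0)-\theta(t)}{\eps}\le e_{n+1}-B-\mu,\label{movwindow}
\end{gather}
where $T_0,D,B,e_n,e_{n+1}$ are evaluated at $\theta(t)$. Then every solution that starts within distance $\delta$ of $q(\theta(0))$ with $v(0)<\theta(0)$ and $\dot v(0)\ge0$ fires. After its first burst it fires exactly $n$ spikes in every turn. Each of these spikes occurs on the rising phase, at most $C\sqrt\eps$ time units before $v$ would have peaked without the reset.
\end{theorem}

\pf{Theorem~\ref{moving}}
The function $X$ constructed in Lemma~\ref{normal} does not depend on the threshold, and the lemma holds uniformly on $\Theta$ by compactness. We choose a small $\nu>0$ depending on $\mu$, then small $\delta$ and $\eta$ with $4\eta<\min\{\nu^2,A\}$, and finally $\eps_0$. Since $A>0$, the solution never exceeds the threshold. In the box $\dot x\le-\alpha/\sqrt\eps$, and each reset lowers $x$ by at least $c/2$. So $x$ crosses an interval of bounded length in time $O(\sqrt\eps)$. By (\ref{slow}),
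\begin{equation}\label{frozen}
\theta\text{ changes by at most }2\eps\eta\text{ over any time interval of length }O(\sqrt\eps).
\end{equation}

\step{1}{The solution fires.}
Suppose that it does not. At its first peak $-O(\delta+\eps)\le Y-\theta<0$. While this holds, consecutive peaks are $T_0+O(\delta+\eps)$ apart in time. By Lemma~\ref{normal}(a), (\ref{slow}) and (\ref{movwindow}), the difference $Y-\theta$ grows from one peak to the next by at least $\eps(A+\mu-\eta-O(\delta+\eps))\ge\eps A$. So it cannot stay negative.

\step{2}{The end of a burst.}
No spike occurs at $x=u<-\nu$. Otherwise, follow the solution backward from this spike until $x=u+\nu/2$ or until the previous spike, whichever is met first. One of them is met, because $x\ge0$ initially and at the entrance. In the first case $v$ was higher than at the spike by more than $\eps\nu^2/2$, so by (\ref{frozen}) it was above the threshold. In the second case $v$ has been decreasing since it was $\eps A$ below the threshold, so by (\ref{frozen}) it cannot have reached it. Both cases are impossible.

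Every burst is therefore finite, and just after its last spike $x\ge-c-2\nu$. At that moment also $x\le\sqrt A+\nu$. If not, $v$ would rise by at least $\eps(\sqrt A+\nu)^2>\eps(A+2\eta)$ while $x$ decreases by $\sqrt A+\nu$, and this would force another spike.

\step{3}{The next burst.}
Let a burst end at time $t_0$ with $x=x_0$. Put $\theta_0=\theta(t_0)$, evaluate all constants at $\theta_0$, and put $\theta_1=\theta(t_0+T_0)$. We measure levels from $\theta_1$. By Step~2 and (\ref{movwindow}), the solution returns to the box with level
$$
e=x_0^2-A+D-\frac{\theta_1-\theta_0}{\eps}+O(\eps)\in\big[e_n+\mu/2,\ e_{n+1}-\mu/2\big].
$$
During this turn $\theta-\theta_1=O(\eps)$. So there is a constant $N$ such that no spike occurs before $x$ falls to $N$, which happens at time $t_0+T_0+O(\sqrt\eps)$. From then on, as long as $x\ge-\nu$, we have $|\theta-\theta_1|\le2\eps\eta$ by (\ref{frozen}). Hence the first spike occurs at $u_1=\sqrt{e+O(\eta)}$. After a spike at $u_j$ the solution has
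$$
x_j=u_j-c+O(\sqrt\eps)\qquad\text{and level}\qquad x_j^2-A+O(\eta).
$$
If $x_j>\sqrt{A+4\eta}$, it fires again, at $u_{j+1}=\sqrt{x_j^2-A+O(\eta)}$. If $x_j<\sqrt{A-4\eta}$, it does not fire while $x\ge-\nu$, and by Step~2 the burst is over.

Without the error terms this recursion gives $u_j=s_{n+1-j}(w)$, where $s_n(w)^2=e$. The number $w$ is bounded away from $0$ and $\bar w$, uniformly in $e$ and $\theta_0$. So the inequalities $u_j>0$, $x_j>\sqrt A$ for $j<n$, and $x_n<\sqrt A$ hold with a uniform margin. They persist for small $\eta$ and $\eps$, and the burst has exactly $n$ spikes. Each has $0<u_j\le N$, so the peak $x=0$ would have been reached within time $N\sqrt\eps/\alpha$. Induction over the bursts completes the proof. \qed

\section{Results}

\subsection{Autonomous case}

We apply the theorems to the model (\ref{rf}) with the parameters used by \citet{MBH},
\begin{equation}\label{param}
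k_1=0.18,\quad k_2=-1,\quad m_1=0.645,\quad m_2=-0.35,\quad m=0.3,\quad\bar h=-1,\quad\bar v=-2.
\end{equation}
All conclusions are for small $\eps$, and decimals are rounded. By (\ref{rfconst}), $A=2$, $c=0.3/\sqrt{v_{th}}$ and $D=2.1844\,v_{th}$. The earlier theorem gives a locally stable $1$-spike cycle for $0.9156<v_{th}<1.035$. By (\ref{one}), the exact interval is
$$
0.9156<v_{th}<1.2896,
$$
which is about three times as long. Throughout this interval $B=0$, so Theorem~\ref{global}(ii) applies. For $0<v_{th}<0.1014$ we have $D<\min\{A,c^2/4\}$, and the spiking is chaotic by Theorem~\ref{chaos}.

\subsubsection{A stable focus}

If $m_1+m_2<0$, the origin is a stable focus and $D<0$. By Theorem~\ref{main}(ii), a stable $1$-spike cycle coexists with the focus whenever $\bar h<0$ and $\bar v>|D|$. No relation between the sizes of $\bar h$ and $\bar v$ is needed.

\subsubsection{Repeated spikes}

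\citet{MBH} illustrate repeated spiking by changing (\ref{param}) to $\bar h=-0.5$, with $v_{th}=1$ and three values of $\bar v$. Here $c=0.15$ and $D=2.1844$, and each value falls in a window (\ref{window}):
\begin{center}
\begin{tabular}{ccc}
\hline
$\bar v$ & $n$ & window for $D$\\
\hline
$-2$ & $1$ & $(2.000,\ 2.447)$\\
$-0.85$ & $2$ & $(1.999,\ 2.446)$\\
$-0.5$ & $3$ & $(2.090,\ 2.547)$\\
\hline
\end{tabular}
\end{center}
By Theorem~\ref{global}, the attracting cycles have one, two and three spikes.

\subsection{Non-autonomous case}

Take the parameters (\ref{param}) and $\theta(t)=1.1+0.1\sin(\eps t/10)$. On $\Theta=[1,1.2]$ we have $D-A>0.18$ and $e_2-D>0.22$, while $|\theta(t+T_0)-\theta(t)|<0.15\,\eps$. Theorem~\ref{moving} applies with $n=1$, $L=0.01$ and $\mu=0.03$. The neuron fires once near every crest, although the range of the threshold does not shrink with $\eps$.

Condition (\ref{slow}) also admits nondifferentiable thresholds, such as the Wiener process $W$ used in the simulations of \citet{MBH}.

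\begin{corollary}\label{wiener}
Assume the hypotheses of Theorem~\ref{global}(i), and let $\theta(t)=v_{th}+\sigma W(t)$ with $\sigma=o\big(\eps/\sqrt{|\ln\eps|}\big)$. Then the conclusion of Theorem~\ref{moving} on the number and timing of spikes holds for $0\le t\le\eps^{-2}$, with probability tending to $1$ as $\eps\to0$.
\end{corollary}

\pf{Corollary~\ref{wiener}}
Choose $a,\mu>0$ so that, on $\Theta=[v_{th}-a,v_{th}+a]$, condition (H) holds and (\ref{window}) holds with margin $2\mu$. Take $L=1$ and the corresponding $\eta$. Hold $\theta$ constant after time $\eps^{-2}$. Suppose that $\theta$ stays in $\Theta$ and that $|\theta(t)-\theta(j)|\le b\eps$ on every interval $[j,j+1]$, $j=0,1,\dots$. Then $|\theta(t)-\theta(s)|\le2b\eps(|t-s|+2)$, which gives (\ref{slow}) and (\ref{movwindow}) for a small fixed $b>0$. By the bound $P(\sup_{[0,t]}|W|\ge y)\le2\exp(-y^2/(2t))$, the supposition fails with probability at most
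$$
2\exp\Big(-\frac{a^2\eps^2}{2\sigma^2}\Big)+2(\eps^{-2}+1)\exp\Big(-\frac{b^2\eps^2}{2\sigma^2}\Big),
$$
which tends to $0$. \qed

\section{Discussion}

Near a grazing orbit of a center, the firing pattern is governed by the growth $D$ of the crest and the two reset constants $A$ and $c$. A stable cycle with one burst per oscillation requires the reset to lower $h$, which advances the state along its orbit. When the reset also lowers the voltage, the number of spikes is selected by the position of $D$ among the numbers $e_n$.

Condition (\ref{movwindow}) describes the effect of a moving threshold: its rise over one oscillation is subtracted from the growth of the crest. As long as the result stays in one window, large slow excursions of the threshold leave the spike count unchanged and keep the spikes at the crest. This gives rigorous support to the explanation that \citet{MBH} proposed for the recordings of \citet{Domnisoru2013}.

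We have not treated the boundary values of the parameters, where higher-order terms matter. Nor have we found all attractors in the gaps between the windows (\ref{window}) or in the region $c^2/4\le D<A$. Finally, the bounds on $\eps$ are not explicit, so the theorems do not certify simulations at a given value such as $\eps=0.08$.

\appendix
\section{Proofs of lemmas}

\pf{Lemma~\ref{normal}}
Since $v$ attains its maximum on $\Gamma$ at $q$, we have $f(q,0)=0$. By (H), $v$ and $p=f(v,h,\eps)$ are coordinates near $q$. In these coordinates
$$
\dot v=p,\qquad\dot p=-\beta(v,p,\eps),\qquad\beta=f_h|g|>0\ \text{ at }(q,0).
$$
Let $Y(v,p,\eps)$ be the value of $v$ at the point where the local orbit through $(v,p)$ crosses $p=0$. This is a smooth first integral, so $pY_v=\beta Y_p$. On $p=0$ we have $Y=v$, and hence $Y_p=0$ and $Y_{pp}=1/\beta$. Therefore $Y=v+p^2Z$, where $Z$ is smooth and equals $1/(2\beta)$ on $p=0$. Put $X=p\sqrt Z$. At $(q,0)$,
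$$
X_h=\sqrt{f_h/(2|g|)}>0,\qquad \dot X=X_h\,g<0.
$$
This proves the first assertion.

(a) For small $\delta_0$, the part of $\Gamma$ between the exit and the entrance is a compact arc in $v<v_{th}$ that does not otherwise meet the box. Nearby solutions follow this arc and define a smooth transition map $Y\mapsto\Pi(Y,\eps)$. A closed planar orbit meets a transversal segment at most once, so $\Pi(Y,0)=Y$. Thus $\Pi=Y+\eps M$ with $M$ smooth.

To find $M(v_{th},0)$, write $\Pi(v_{th},\eps)=V(T_\eps,q_\eps,\eps)$. Here $q_\eps$ is the point of the threshold with $p=0$, and $T_\eps$ is the time at which the solution of (\ref{ode}) from $q_\eps$ returns to $p=0$ near $q$. At $(T_0,q,0)$ we have $V_t=f(q,0)=0$. Also $V_h=0$ there, because the linearized period map fixes the vector $(0,g(q,0))$. As $q_\eps$ moves only in the $h$-direction, differentiation at $\eps=0$ gives $M(v_{th},0)=V_\eps(T_0,q,0)=D$.

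(b) Let $h(\xi,\eps)$ be the value of $h$ at the point of the threshold where $X=\xi$. The function
$$
(\xi,\tau)\mapsto X\big(v_{th}+\tau^2\bar v,\ h(\xi,\tau^2)+\tau\bar h,\ \tau^2\big)-\xi
$$
is smooth and vanishes at $\tau=0$. It therefore equals $\tau\Phi(\xi,\tau)$ with $\Phi$ smooth, and $\Phi(0,0)=\bar hX_h(q,0)=-c$. \qed

\pf{Lemma~\ref{algebra}}
Put $p_j=s_js_j'$. Differentiating $(s_{j+1}-c)^2=s_j^2+A$ gives
\begin{equation}\label{prec}
p_1=w,\qquad p_{j+1}=\frac{p_j}{1-c/s_{j+1}}.
\end{equation}
Since $s_{j+1}>c$, it follows that $p_n\ge w$, $p_n(0)=0$ and $\rho_n=(w-c)/p_n$.

(a) We have $D_n'=2p_n-2(w-c)\ge2c$. The value $D_n(0)$ follows from the definition. Since $\bar w=s_2(0)$, we have $s_n(\bar w)=s_{n+1}(0)$, and so $D_n(\bar w)=s_n(\bar w)^2=e_{n+1}$.

(b) The function $s\mapsto c+\sqrt{s^2+A}$ is convex and strictly increasing on $[0,\infty)$. Hence so is $s_n$, and $p_n=s_ns_n'$ is strictly increasing. On $(0,c]$ the function $-\rho_n=(c-w)/p_n$ therefore decreases strictly from $+\infty$ to $0$. For $w\ge c$, the bound $p_n\ge w$ gives $0\le\rho_n<1$.

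(c) For $n=1$ there is equality. Assume the claim for $j$, and put $t=s_{j+1}(w)-c$ and $t_0=s_{j+1}(0)-c>0$. Then $t^2-t_0^2=s_j^2-e_j$, and by (\ref{prec})
$$
s_{j+1}^2-e_{j+1}=(t^2-t_0^2)\Big(1+\frac{2c}{t+t_0}\Big)\le p_j^2\Big(1+\frac ct\Big)^2=p_{j+1}^2 .
$$
The claim follows by induction. \qed

\end{document}
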